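# Auditing Lower Bounds, One Query at a Time: A Short Proof of the Sparse-Signature Theorem via Query Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies with the same return can be hard to tell apart when each state exposes only a few of them. Shihab, Akter and Sharma made this precise: if at most $b$ of $M$ candidate policies depart from a background response at each state, then $n$ exact queries identify a uniformly chosen candidate with probability at most $(nb+1)/M$. We prove this theorem by deleting the auditor's first query and applying induction. The proof treats randomized auditors directly and needs no transcript, decision tree, posterior calculation or minimax principle. An MDP with $\lceil M/b\rceil$ absorbing states attains the bound for every $n$. The same deletion step proves their $\Omega(M/\beta)$ bound for noisy triggers, with $\ln x\le x-1$ replacing the KL chain rule, KL convexity and Pinsker's inequality. We also derive the exponential bound in Rashomon capacity and correct its printed hypothesis.

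## 1 Introduction

An auditor of a reinforcement-learning system may know that the deployed policy is near-optimal and still not know how it behaves. Shihab, Akter and Sharma [1] ask how many local queries are needed to find out. Their main result, the sparse-signature lower bound [1, Theorem 6], shows that $\Omega(M/b)$ queries are necessary when each state distinguishes at most $b$ of $M$ candidates from a common background. For bounded $b$, this is exponential in the Rashomon capacity whenever the candidates realize that capacity.

Bounds of this kind have a long history, and their proofs are already short. The usual arguments first make the auditor deterministic. They then describe its entire execution, count the candidates that the execution can distinguish, and convert the count into a success probability. We work with the success probability from the start. Deleting one query lowers it by at most $b/M$, and with no queries it equals $1/M$.

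Our contribution is this simplification and its extension to noisy queries. Section 4 proves the main theorem with its exact constant, derives the capacity bound, and replaces the hard instance of [1], which has $16M^2+2$ states, by one with $M$ states. Section 5 applies the same deletion step to the noisy-trigger theorem. No result from [1] or from the other cited papers is used in the proofs.

## 2 Related Work

The auditing model, the capacity and the lower-bound statements come from [1]. The observation that a common answer eliminates few candidates goes back at least to Angluin's adversary arguments for exact learning [2]. For Boolean concept classes, the order $\Omega(M/b)$ follows from a lemma of Servedio and Gortler [4, Lemma 4], who build on Bshouty et al. [3].

Two standard arguments are closest to ours. The first fixes the algorithm's coins and compares its real execution with one that receives default answers, since the two agree until an exceptional query occurs. Arunachalam, Gilani and Mande [5, Section 2.4] give a recent example. The second fixes the coins and counts the leaves of a decision tree. Hwang and Seok [6] use it for backdoor recovery, showing by induction that a depth-$q$ tree has at most $q+1$ nonempty leaves if each query splits off at most one candidate. For $b=1$, our induction has the same recurrence as theirs, but it is applied directly to the success probabilities of a randomized algorithm.

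Changing one interaction at a time is also an established idea, familiar from hybrid arguments [7] and round elimination [8]. The score in Section 5 comes from the variational description of KL divergence due to Donsker and Varadhan, in the form used by Nguyen, Wainwright and Jordan [9]. The reweighting there is ordinary importance sampling. Together they replace the adaptive change-of-measure calculation used in [1] and in bandit lower bounds [10].

## 3 Problem Formulation

Fix a finite MDP with rewards $r(s,a)\in[0,1]$, an initial distribution, and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. The occupancy and value of a stationary policy $\pi$ are

$$
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^{\pi}(s_t=s,a_t=a),
\qquad
V^\pi=\sum_{s,a}d^\pi(s,a)\,r(s,a).
$$

Given a deployment class $\mathcal F$, let $\mathfrak R_\varepsilon$ consist of the policies in $\mathcal F$ whose value is within $\varepsilon$ of the optimal value of the MDP.

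**Definition 1 (Capacity and occupancy-class auditing).** The capacity $H_{\mathrm{opt}}^{\mathcal F}(\varepsilon)$ is the base-two logarithm of the least number of closed total-variation balls of radius $1/H$ that cover $\{d^\pi:\pi\in\mathfrak R_\varepsilon\}$. An occupancy-class auditor must, for each deployed $\pi\in\mathfrak R_\varepsilon$, return $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le1/H$ with probability at least $2/3$.

An *exact query* at $s$ returns the distribution $\pi(\cdot\mid s)$, and a *sample query* returns one fresh draw from it. An exact query can simulate a sample query, so exact-query lower bounds hold in both models.

An *$n$-query auditor* is an adaptive, possibly randomized procedure that makes $n$ queries and produces an output, whatever answers it receives. This covers every auditor that uses at most $n$ queries on the candidates. Such an auditor can be cut off after $n$ queries, padded with ignored queries, and given an arbitrary output wherever it was undefined.

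## 4 Exact Local-Query Lower Bounds

Two properties of the candidates matter. Sparsity makes it hard to identify the deployed candidate, and separation forces an occupancy-class auditor to identify it.

**Definition 2 (Sparsity and separation).** Let $b\ge1$ be an integer. Policies $\pi_1,\dots,\pi_M$ have *$b$-sparse signatures* if each state $s$ has a background response $y_\bot(s)$ such that $\pi_i(\cdot\mid s)=y_\bot(s)$ for all but at most $b$ indices $i$. They are *$2/H$-separated* if $\mathrm{TV}(d^{\pi_i},d^{\pi_j})>2/H$ whenever $i\ne j$.

Write $\Pr_i$ for probability when $\pi_i$ is deployed, and $\widehat I\in[M]$ for the auditor's guess.

**Theorem 3 (Sparse-signature lower bound; [1, Theorem 6]).** *If $\pi_1,\dots,\pi_M$ have $b$-sparse signatures, then every deterministic or randomized auditor making $n$ exact queries satisfies*

$$
\sum_{i=1}^M{\Pr}_i(\widehat I=i)\le nb+1. \tag{1}
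$$

*Thus its success probability under the uniform prior is at most $\min\{1,(nb+1)/M\}$. Success probability $1-\delta$, on average or for every candidate, requires $n\ge((1-\delta)M-1)/b$.*

*Proof.* Call the sum in (1) the *score*. If $n=0$, the law of $\widehat I$ does not depend on $i$, so the score is $1$.

If $n\ge1$, delete the first query: let the auditor choose its first state $s$ as usual, but supply $y_\bot(s)$ without consulting the oracle. The law of $s$ does not depend on $i$. Given $s$, the supplied answer is correct for all but at most $b$ candidates, so at most $b$ terms of the score change, each by at most $1$. Hence the score falls by at most $b$. The new auditor makes $n-1$ queries, so by induction its score is at most $(n-1)b+1$. ∎

**Corollary 4 (Exponential lower bound in capacity).** *Suppose $\mathfrak R_\varepsilon$ contains $M\ge2$ policies that are $2/H$-separated and have $b$-sparse signatures. Then occupancy-class auditing requires*

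$$
n\ge\frac{2M/3-1}{b}\ge\frac{M}{6b}.
$$

*For $b=O(1)$, this is $\Omega(2^{H_{\mathrm{opt}}^{\mathcal F}(\varepsilon)})$ if $M=\Omega(2^{H_{\mathrm{opt}}^{\mathcal F}(\varepsilon)})$, and it is $2^{\Omega(H_{\mathrm{opt}}^{\mathcal F}(\varepsilon))}$ if $M=2^{\Theta(H_{\mathrm{opt}}^{\mathcal F}(\varepsilon))}$.*

*Proof.* By the triangle inequality, $\widehat d$ is within $1/H$ of at most one $d^{\pi_i}$. Guess that index if it exists, guess arbitrarily otherwise, and apply Theorem 3 with $\delta=1/3$. ∎

### 4.1 A concrete absorbing-state MDP

A hard instance needs no movement between states. When every state is absorbing, occupancy distance between deterministic policies can be read off from the states where they disagree.

**Theorem 5 (Absorbing-state MDP).** *For all integers $M\ge2$ and $b\ge1$, there is an MDP with $m=\lceil M/b\rceil$ states and a class $\mathcal F$ of $M$ deterministic optimal policies that are $2/H$-separated, have $b$-sparse signatures, and satisfy $H_{\mathrm{opt}}^{\mathcal F}(0)=\log_2M$. For every $n$, the best success probability with $n$ exact queries under the uniform prior is exactly $\min\{1,(nb+1)/M\}$.*

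*Proof.* Take $m$ absorbing states, a uniform initial distribution, actions $\{0,1,\dots,b\}$, constant reward $1$, and $H=3m$. Every policy is optimal and has occupancy $d^\pi(s,a)=\pi(a\mid s)/m$. Distinct deterministic policies are therefore at distance at least $1/m>2/H$. A ball of radius $1/H$ contains at most one of their occupancies, so any class of $K$ deterministic policies has capacity $\log_2K$.

For $(s,a)\in[m]\times[b]$, consider the policy that plays $a$ at $s$ and $0$ elsewhere. Let $\mathcal F$ consist of the first $M$ such policies in lexicographic order. Their signatures are $b$-sparse with background action $0$, so Theorem 3 gives the upper bound.

If $nb\ge M$, then $n\ge m$ and the auditor can query every state. Otherwise it queries states $1,\dots,n$. This identifies each of the first $nb$ candidates. Guessing candidate $nb+1$ when all answers are $0$ makes it correct on one more. ∎

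Taking $b=1$ gives every conclusion of [1, Theorem 8], including the threshold of $\lceil(1-\delta)M-1\rceil$ queries.

The same MDP shows why Corollary 4 has two cases. Corollary 7 of [1] is printed with the hypothesis $M=2^{\Theta(H_{\mathrm{opt}}^{\mathcal F}(\varepsilon))}$ and the conclusion $\Omega(2^{H_{\mathrm{opt}}^{\mathcal F}(\varepsilon)})$. Read literally, that implication is false. Take $b=1$ above, and enlarge $\mathcal F$ to all deterministic policies that play action $1$ at exactly one or two states. Then

$$
2^{H_{\mathrm{opt}}^{\mathcal F}(0)}=m(m+1)/2.
$$

The original $M=m$ policies satisfy the printed hypothesis, yet $m$ queries identify every policy in $\mathcal F$. The abstract of [1] asks that the packing realize the capacity. The first case of Corollary 4 proves the claim under that intended hypothesis.

## 5 Noisy Hidden-Trigger Testing

A noisy query can be deleted in the same way. The algorithm draws its own background sample and compensates by reweighting one coordinate of its output.

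**Definition 6 (Noisy hidden-trigger model).** A query selects one of $M$ triggers and returns a fresh sample. Under $H_0$, all triggers have law $p_0$. Under $H_i$, trigger $i$ has law $p_1$ and the others have law $p_0$. Let $\beta=\mathrm{KL}(p_0\|p_1)<\infty$, measured in nats. A test of $H_0$ against the uniform mixture of the $H_i$ has errors

$$
e_0={\Pr}_0(\text{reject }H_0),
\qquad
e_1=\frac1M\sum_{i=1}^M{\Pr}_i(\text{accept }H_0).
$$

We identify $p_0$ and $p_1$ with their densities relative to a common measure and put $w=p_1/p_0$ on $\{p_0>0\}$. Since $\beta$ is finite, $w>0$ almost surely under $p_0$, and $\ln w$ is $p_0$-integrable with mean $-\beta$.

**Theorem 7 (Noisy hidden-trigger lower bound; [1, Theorem 10]).** *Every adaptive, possibly randomized $n$-sample test with $e_0+e_1\le1/3$ satisfies*

$$
n\beta\ge\left(\ln3-\tfrac16\right)M>0.93\,M.
$$

*In particular, $\beta\le C\rho^2\Delta^2$ for a constant $C$ gives $n=\Omega(M/(\rho^2\Delta^2))$. If also $M=\Omega(2^{H_{\mathrm{opt}}^{\mathcal F}(\varepsilon)})$, then $n=\Omega(2^{H_{\mathrm{opt}}^{\mathcal F}(\varepsilon)}/(\rho^2\Delta^2))$.*

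*Proof.* Consider $n$-query algorithms that output positive numbers $f_1,\dots,f_M$ with $\mathbb E_0|\ln f_i|$ and $\mathbb E_if_i$ finite. We claim that their *score* satisfies

$$
\sum_{i=1}^M\bigl(1+\mathbb E_0\ln f_i-\mathbb E_if_i\bigr)\le n\beta. \tag{2}
$$

If $n=0$, the output has the same law under all hypotheses, and (2) follows from $\ln x\le x-1$.

If $n\ge1$, delete the first query. When the algorithm selects its first trigger $s$, supply a sample $Y\sim p_0$ without consulting the oracle, and multiply the final output $f_s$ by $w(Y)$.

- Under $H_0$, the supplied sample has the correct law. Thus $\sum_i\mathbb E_0\ln f_i$ changes by $\mathbb E\ln w(Y)=-\beta$.
- Under $H_i$, the expectation $\mathbb E_if_i$ does not increase. Given $s\ne i$, the sample has the correct law and $f_i$ is not reweighted. Given $s=i$, let $g(y)$ be the original algorithm's expected output $f_i$ after first answer $y$. The new conditional expectation is $\int_{p_0>0}p_0wg\le\int p_1g$, and the right side is the old one.

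The deletion therefore preserves the finiteness conditions and lowers the score by at most $\beta$. Induction gives (2).

Given a test, set every $f_i$ to $3$ if it accepts $H_0$ and to $1/4$ otherwise. Since $\ln12<11/4$, inequality (2) yields

$$
\frac{n\beta}{M}
\ge\ln3+\frac34-e_0\ln12-\frac{11}{4}e_1
\ge\ln3+\frac34-\frac{11}{12}
=\ln3-\frac16. \qquad ∎
$$

The argument in [1] gives $n\beta\ge\frac89M$, so the elementary proof loses nothing in the constant.

## 6 Discussion

The proof of Theorem 3 in [1] restricts to deterministic auditors and splits on whether $nb<M$. It bounds the set of candidates touched during the run, bounds the success of a guess among the untouched candidates, combines the two contributions, and invokes Yao's principle. Query deletion removes each of these steps.

The two standard arguments in Section 2 are shorter than that proof, and our gain over them is correspondingly smaller. Each contains an induction on the queries, either to show that two executions agree or to count leaves. Each also needs a reduction to deterministic algorithms beforehand and a conversion from counts to probabilities afterwards. In our proof, the induction hypothesis is the desired probability bound itself, so both surrounding steps disappear. All of these proofs rest on the same classical observation about background answers.

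In the noisy case, the saving is in prerequisites rather than length. The proof in [1] uses the adaptive KL chain rule, convexity of KL divergence, Pinsker's inequality and the total-variation bound on testing error. Ours uses $\ln x\le x-1$ and the reweighting of a single sample. The results of [1] on static recognition, cover verification and regularization are independent of these lower bounds, and we do not revisit them.

## 7 Conclusion

Both query lower bounds of [1] follow by replacing the first oracle answer with a background answer. This costs at most $b$ units of score for an exact query and at most $\beta$ for a noisy one. The case of no queries is immediate, and induction gives the full statements.
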